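# A Short Proof of the Gap Bound for Robust Optimization with Scenario-Induced Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis (PCA) can reduce the size of a robust optimization (RO) model by removing the low-variance directions of its uncertainty set. The main theorem of Cheramin et al. (2021) bounds the resulting change in the optimal value when the objective is piecewise linear convex in the uncertainty. We prove this theorem in full by evaluating one affine piece of the objective at two points. The proof needs no reformulation of either RO problem and no auxiliary result, and it extends to every finite convex objective. Separately, we examine the probabilistic guarantees of the same paper. The one-dimensional guarantee holds for every distribution, whereas the two multidimensional guarantees fail as stated.

*Key words:* robust optimization, principal component analysis, uncertainty set, optimality gap

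## 1. Introduction

A decision-maker who uses RO is protected against every realization in a prescribed uncertainty set. The choice of this set governs both the price of the protection and the effort needed to compute it. Classical choices include the box of Soyster (1973) and the budget set of Bertsimas and Sim (2004), neither of which reflects correlation in the data.

PCA offers a way to capture correlation and reduce dimension at the same time. Cheng et al. (2018) and Cheramin et al. (2022) used it to approximate distributionally robust problems with guaranteed error. For static RO, Cheramin et al. (2021) enclosed the scenarios in a box aligned with their principal directions, and then fixed the trailing coordinates at their midpoints. Their main result, Theorem 1 of that paper, bounds the gap between the optimal values before and after this reduction.

The only earlier proof of this bound that we know is the original one. It (i) exchanges the maximization over the uncertainty with the maximization over the affine pieces and reformulates both problems; (ii) inserts the reduced solution into the full problem; (iii) merges a difference of two nested maxima into one; and (iv) solves the remaining linear programs at their extreme points. We keep step (ii) and replace the other three by a comparison of two points.

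Related ideas appear elsewhere. Chumpitaz-Flores et al. (2026) combined step (ii) with explicit support functions to bound a similar gap, for a single affine piece and a different family of sets. Chan and Mar (2015) matched each point of one uncertainty set with its nearest point in another to study the stability of RO, and our two points form such a pair. The inequality that we apply to the pair is the classical subgradient inequality.

This paper makes two contributions.

1. We give a short, self-contained proof of the gap bound, with the same hypotheses and the same constant.
2. We determine which of the accompanying probabilistic guarantees hold as stated. This part plays no role in the proof of the gap bound.

Section 2 defines the uncertainty sets, and Section 3 proves the main theorem. Section 4 treats the probabilistic guarantees, and Section 5 concludes.

**Notation.** Vectors and matrices are bold, and $[G]=\{1,\dots,G\}$. There are $m$ uncertain parameters and $N$ scenarios, and $m_1\le m$ principal components are retained. We write $\boldsymbol 1$ for the all-ones vector and $\boldsymbol I$ for the identity matrix.

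## 2. Scenario-Induced Uncertainty Sets

In this section, we recall the sets of Cheramin et al. (2021). Let $\mathcal S=\{\boldsymbol s_1,\dots,\boldsymbol s_N\}\subset\mathbb R^m$ be the scenarios and $\bar{\boldsymbol s}$ their mean. Let $\boldsymbol X_0$ be the matrix with rows $(\boldsymbol s_j-\bar{\boldsymbol s})^\top$. The principal directions $\boldsymbol d_1,\dots,\boldsymbol d_m$ are orthonormal eigenvectors of $\boldsymbol C=\boldsymbol X_0^\top\boldsymbol X_0/(N-1)$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$. (The original paper writes $\overline{\boldsymbol d}_i$ for these unit vectors.) Define

$$
\overline\omega_i=\max_{j\in[N]}(\boldsymbol s_j-\bar{\boldsymbol s})^\top\boldsymbol d_i,\qquad
\underline\omega_i=\min_{j\in[N]}(\boldsymbol s_j-\bar{\boldsymbol s})^\top\boldsymbol d_i .
$$

The uncertainty set with $m_1$ components is

$$
\mathcal U_{\rm PCA}(\mathcal S,m_1)=\Big\{\bar{\boldsymbol s}+\sum_{i=1}^m\big(\alpha_i\overline\omega_i+(1-\alpha_i)\underline\omega_i\big)\boldsymbol d_i\ :\ \boldsymbol\alpha\in[0,1]^m,\ \ \alpha_i=\tfrac12\ \ \forall i>m_1\Big\}.
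$$

## 3. Lower Bound Quality for Static RO

In this section, we compare the optimal value of the reduced problem

$$
Z^*(m_1):=\min_{\boldsymbol x\in\mathcal X}\ \max_{\boldsymbol u\in\mathcal U_{\rm PCA}(\mathcal S,m_1)}f(\boldsymbol x,\boldsymbol u) \tag{1}
$$

with the value $Z^*(m)$ of the full problem, in which all components are retained.

**Theorem 1** (Cheramin et al. 2021, Theorem 1). *Let $f(\boldsymbol x,\boldsymbol u)=\max_{k\in[K]}\{y_k^0(\boldsymbol x)+\boldsymbol y_k(\boldsymbol x)^\top\boldsymbol u\}$, with $y_k^0$ and $\boldsymbol y_k$ affine in $\boldsymbol x$. For any optimal solution $\hat{\boldsymbol x}$ of Problem (1),*

$$
0\le Z^*(m)-Z^*(m_1)\le\max_{k\in[K]}\sum_{i=m_1+1}^m\big|\boldsymbol y_k(\hat{\boldsymbol x})^\top\boldsymbol d_i\big|\,\frac{\overline\omega_i-\underline\omega_i}{2}.
$$

*Proof.* The first inequality holds because $\mathcal U_{\rm PCA}(\mathcal S,m_1)\subseteq\mathcal U_{\rm PCA}(\mathcal S,m)$.

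For the second, let $\boldsymbol u$, with coefficients $\boldsymbol\alpha$, maximize $f(\hat{\boldsymbol x},\cdot)$ over the compact set $\mathcal U_{\rm PCA}(\mathcal S,m)$. Let $k$ be a piece that attains $f(\hat{\boldsymbol x},\boldsymbol u)$. Resetting $\alpha_i$ to $\frac12$ for all $i>m_1$ gives a point $\boldsymbol v\in\mathcal U_{\rm PCA}(\mathcal S,m_1)$. Since $\hat{\boldsymbol x}$ is feasible for the full problem and optimal for the reduced one,

$$
\begin{aligned}
Z^*(m)&\le f(\hat{\boldsymbol x},\boldsymbol u)=y_k^0(\hat{\boldsymbol x})+\boldsymbol y_k(\hat{\boldsymbol x})^\top\boldsymbol u,\\
Z^*(m_1)&\ge f(\hat{\boldsymbol x},\boldsymbol v)\ge y_k^0(\hat{\boldsymbol x})+\boldsymbol y_k(\hat{\boldsymbol x})^\top\boldsymbol v .
\end{aligned}
$$

Subtracting gives

$$
Z^*(m)-Z^*(m_1)\le\boldsymbol y_k(\hat{\boldsymbol x})^\top(\boldsymbol u-\boldsymbol v)=\sum_{i=m_1+1}^m\big(\alpha_i-\tfrac12\big)(\overline\omega_i-\underline\omega_i)\,\boldsymbol y_k(\hat{\boldsymbol x})^\top\boldsymbol d_i ,
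$$

and the bound follows from $|\alpha_i-\frac12|\le\frac12$. ∎

**Remark 1.** The proof uses neither the affine dependence on $\boldsymbol x$ nor the orthogonality of the directions. It also bounds $f(\hat{\boldsymbol x},\boldsymbol u)-Z^*(m_1)$, so the same quantity limits the loss from implementing $\hat{\boldsymbol x}$ in the full problem.

**Remark 2.** Piecewise linearity serves only to supply a subgradient at $\boldsymbol u$. Suppose that $f(\hat{\boldsymbol x},\cdot)$ is any finite convex function on $\mathbb R^m$, and let $\boldsymbol g$ be a subgradient at $\boldsymbol u$. Then $f(\hat{\boldsymbol x},\boldsymbol u)-f(\hat{\boldsymbol x},\boldsymbol v)\le\boldsymbol g^\top(\boldsymbol u-\boldsymbol v)$, and the same proof yields

$$
0\le Z^*(m)-Z^*(m_1)\le\sum_{i=m_1+1}^m|\boldsymbol g^\top\boldsymbol d_i|\,\frac{\overline\omega_i-\underline\omega_i}{2}.
$$

## 4. Probabilistic Guarantees

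The proof of the main theorem is complete. In this section, we turn to the remaining results of Cheramin et al. (2021). Let the scenarios and a new realization $\boldsymbol s$ be independent and identically distributed, and define

$$
p(\mathcal S)=\mathbb P\{\boldsymbol s\in\mathcal U_{\rm PCA}(\mathcal S,m)\mid\mathcal S\}.
$$

For $\epsilon,\beta\in(0,1)$, the desired guarantee is

$$
\mathbb P\{p(\mathcal S)\ge1-\epsilon\}\ge1-\beta. \tag{2}
$$

With $M=\big\lceil\frac m\epsilon\frac e{e-1}(1+\ln\frac m\beta)\big\rceil$, set

$$
N_{\rm a}=\Big\lceil\frac1\epsilon\,\frac e{e-1}\Big(2m-1+\ln\frac1\beta\Big)\Big\rceil,\qquad
N_{\rm b}=\Big\lceil\frac{\ln\beta-\ln(m-\epsilon+M\epsilon)}{\ln(1-\epsilon/m)}+1\Big\rceil .
$$

Their Theorem 2 asserts (2) for $N\ge N_{\rm a}$, and their Corollary 1 asserts it for $N\ge N_{\rm b}$. Their Theorem 3 is the case $m=1$ of the corollary.

We first prove the one-dimensional case, allowing distributions with atoms. The coverage formula goes back to Wilks (1941), and the exponential estimate is the usual Chernoff bound.

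**Theorem 2** (Cheramin et al. 2021, Theorem 3). *If $m=1$ and $N\ge N_{\rm b}$, then (2) holds.*

*Proof.* The hypothesis says that $(1-\epsilon)^{N-1}(1-\epsilon+M\epsilon)\le\beta$, which forces $N\ge2$. Write $s_j=Q(\xi_j)$, where $Q$ is the quantile function and the $\xi_j$ are independent and uniform on $(0,1)$, with order statistics $\xi_{(1)}\le\dots\le\xi_{(N)}$.

Since $Q$ is non-decreasing, $p(\mathcal S)\ge\xi_{(N)}-\xi_{(1)}$. Uniform spacings are exchangeable, so this range has the same law as $\xi_{(N-1)}$. Let $B$ count the $\xi_j$ in $[1-\epsilon,1)$. Then

$$
\mathbb P\{p(\mathcal S)<1-\epsilon\}\le\mathbb P\{B\le1\}=(1-\epsilon)^{N-1}(1-\epsilon+N\epsilon).
$$

For $N\le M$, this is at most $\beta$ by hypothesis. For $N>M$, we have $\mathbb P\{B\le1\}\le\mathbb E\,e^{1-B}\le e^{1-N\epsilon(1-1/e)}\le\beta$. ∎

In higher dimensions, the threshold $N_{\rm a}$ comes from Margellos et al. (2014), whose box has fixed axes. The derivation of $N_{\rm b}$ also treats the axes as fixed. The principal directions, however, are computed from the same scenarios that determine the side lengths. The next theorem shows that this dependence cannot be ignored.

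**Theorem 3.** *Fix $\epsilon,\beta\in(0,1)$. Let the scenarios be standard Gaussian in $\mathbb R^m$, and let $N=N_{\rm a}$ or $N=N_{\rm b}$. Then $p(\mathcal S)\to0$ in probability as $m\to\infty$. In particular, (2) fails for all sufficiently large $m$.*

*Proof.* We use two published results.

- **(A)** Let $\boldsymbol G$ be an $n\times m$ matrix of independent standard Gaussians, with $m\to\infty$ and $m/n\to\gamma\in[0,1)$. The empirical eigenvalue distribution of $\sqrt{n/m}\,(\boldsymbol G^\top\boldsymbol G/n-\boldsymbol I)$ converges weakly, in probability, to a law with positive density on $(\sqrt\gamma-2,\sqrt\gamma+2)$. See Marčenko and Pastur (1967) for $\gamma>0$ and Bai and Yin (1988) for $\gamma=0$.
- **(B)** If $\boldsymbol\theta$ is uniform on the unit sphere of $\mathbb R^n$ and $\|\boldsymbol w\|\le1$, then $\mathbb P\{|\boldsymbol\theta^\top\boldsymbol w|>t\}\le2e^{-nt^2/2}$ for all $t\ge0$ (Ball 1997, Lemma 2.2).

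Set $n=N-1$, $\delta=\sqrt{m/n}$, and $\tau=\sqrt{2\ln(N\ln N)}$. We have $N_{\rm a}\sim\frac{2e}{(e-1)\epsilon}m$ and $N_{\rm b}\sim\frac1\epsilon m\ln m$. Thus, in both cases, $m/n\to\gamma\in[0,1)$ and $N=O(m\ln m)$. Below, $m$ is large and $c,c_1,c_2,c_3$ are positive constants independent of $m$.

First, many eigenvalues are small. The matrix $\boldsymbol C$ has the law of $\boldsymbol G^\top\boldsymbol G/n$, and $\sqrt\gamma-2<-1$. By (A), there is a $c>0$ such that, with probability tending to one, at least $2cm$ indices satisfy $\lambda_i\le1-\delta$.

Second, most small eigenvalues give short sides. Multiplying $\boldsymbol X_0$ on the left by an orthogonal matrix that fixes $\boldsymbol 1$ preserves its law. It also leaves $\boldsymbol C$, and hence the $\boldsymbol d_i$, unchanged. Therefore $\boldsymbol X_0\boldsymbol d_i/\sqrt{n\lambda_i}$ is uniform on the unit sphere of the $n$-dimensional space $\boldsymbol 1^\perp$. Applying (B) to its $N$ coordinates gives

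$$
\mathbb P\Big\{\max_{j\in[N]}|(\boldsymbol s_j-\bar{\boldsymbol s})^\top\boldsymbol d_i|>\tau\sqrt{\lambda_i}\Big\}\le2Ne^{-\tau^2/2}=\frac2{\ln N}.
$$

By Markov's inequality, the probability that this event occurs for more than $cm$ indices is at most $2/(c\ln N)$. Hence, with probability tending to one, at least $cm$ sides of $\mathcal U_{\rm PCA}(\mathcal S,m)$ have length at most $2a$, where $a=\tau\sqrt{1-\delta}$.

Third, such a box has small probability. Given $\mathcal S$, the coordinates $\boldsymbol d_i^\top\boldsymbol s$ are independent standard Gaussians. Among intervals of length $2a$, the interval $[-a,a]$ has the largest Gaussian probability, which we denote by $1-q$. Consequently,

$$
p(\mathcal S)\le(1-q)^{cm}\le e^{-cmq}.
$$

Since $a\to\infty$, the Gaussian tail satisfies $q\ge c_1e^{-a^2/2}/a$. Moreover, $m\le N=O(m\ln m)$ gives $\delta\ln N\ge c_2\sqrt{\ln m}$. It follows that

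$$
mq\ \ge\ \frac{c_1\,m\,N^{\delta}}{\tau N\ln N}\ \ge\ \frac{c_3\,e^{c_2\sqrt{\ln m}}}{(\ln m)^{5/2}}\ \longrightarrow\ \infty ,
$$

so $p(\mathcal S)\to0$ in probability. ∎

**Remark 3.** Data splitting, as used by Hong et al. (2017), restores the guarantee. If the directions are computed from an independent sample, then they are fixed once we condition on that sample. The result of Margellos et al. (2014) then gives (2) for $N\ge N_{\rm a}$. By Remark 1, Theorem 1 applies to this modified set as well.

## 5. Conclusion

We proved the gap bound for scenario-induced uncertainty sets by comparing a worst-case realization with the point obtained by centering its discarded coordinates. The comparison needs only one supporting affine function, so it covers general convex objectives. We also confirmed the one-dimensional probabilistic guarantee and showed that the two multidimensional ones fail when the same scenarios determine both the axes and the side lengths. Finding the number of scenarios needed in that setting is a natural topic for future work.
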